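# Depth versus Face Dimension of Cuts for Bounded Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cutting plane should be deep, and it should expose a face of large dimension. We quantify the conflict between these two requirements. Let $P\subset[0,U]^n$ be a polytope containing $n+1$ affinely independent integer points, and let $1\le m<n$. Every point outside $P$ is separated by a cut that exposes a face of dimension at least $n-m$ and keeps a fraction $(U\sqrt n)^{-n/m}/(4n)$ of the maximal Euclidean depth. Lattice simplices show that this is sharp up to a constant factor when $n$ is fixed, and up to a factor $1+o(1)$ in the exponent when $n/m\to\infty$. For $U=1$, the latter simplices are lift-and-project hulls of relaxations with $2n$ constraints.

**AMS Subject Classification:** 90C10, 52B20, 15B34

**Key-words:** integer programming, cutting planes, depth, facets, lift-and-project, ill-conditioned matrices

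## 1 Introduction

A round of cut generation for an integer program involves three sets:

(i) the set $S\subset\mathbb Z^n$ of feasible points;

(ii) a relaxation $R$, over which a linear program has produced a point $\bar x$;

(iii) a polytope $P\supset S$ that excludes $\bar x$, such as the integer hull or a disjunctive hull.

A direction $d\ne0$ gives the valid inequality $d^\top x\le\sigma_P(d)$, which is tight on a face $\mathrm F_P(d)$ (see the Appendix for notation). Cornuéjols and Lemaréchal [5] rate such an inequality by two criteria:

– its *depth*, the Euclidean distance by which it cuts off $\bar x$;

– the *dimension* of $\mathrm F_P(d)$.

They show how to optimize each one. The deepest cut comes from projecting $\bar x$ onto $P$, and facets come from extreme points of the reverse polar. This paper asks how far the two constructions can be merged: if the face must have dimension at least $n-m$, how much depth can be kept?

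For integers $U\ge1$ and $1\le m<n$, let $\rho(n,m,U)$ be the fraction of the maximal depth that can always be kept when $P$ and $\bar x$ lie in $[0,U]^n$ and $P$ contains $n+1$ affinely independent integer points. This covers every polytope between a full-dimensional $S$ and the box. We prove:

(a) $\rho(n,m,U)\ge (U\sqrt n)^{-n/m}/(4n)$;

(b) $\rho(n,m,U)=\Theta(U^{-n/m})$ for fixed $n$;

(c) $\rho(n,m,U)=(U\sqrt n)^{-(1+o(1))n/m}$ as $n/m\to\infty$, uniformly in $U$.

Take for example a full-dimensional pure 0-1 program. Insisting on a facet can divide the depth by $n^{n/2+o(n)}$. Accepting a face of dimension $n-2$ reduces the worst loss to $n^{n/4+o(n)}$, and dimension $n-3$ reduces it to $n^{n/6+o(n)}$. The worst loss is polynomial in $n$ exactly when $n/m$ stays bounded. These losses already occur for a single lift-and-project disjunction, and they apply to every cut, however it is generated.

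The two criteria have mostly been studied algorithmically. Cadoux [2] characterizes when the deepest cut is a combination of facet-defining cuts. Conforti and Wolsey [4] obtain facets from one linear program, and Hosseini and Turner [9] use deepest cuts in Benders decomposition. Walter [11] measures face dimensions experimentally; see also the survey [7]. We know of no earlier sharp bound on depth in terms of face dimension.

The closest quantitative result is due to Alon and Vũ [1], who build on Håstad [8]. They show that the inverse of an $n\times n$ 0-1 matrix can have entries of size $n^{n/2+o(n)}$, and deduce the existence of very flat 0-1 simplices. Deza, Onn, Pokutta and Pournin [6] study the related problem of nearly touching lattice polytopes. For $m=U=1$, the exponent in (c) is that of Alon and Vũ. The new point is the dependence on $m$, in both directions. It also extends their exponent to the $m$th smallest singular value, for all $m=o(n)$.

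Section 2 relates the two criteria through balls inscribed in $P$, and §3 deduces (a). The examples for (b) and (c) are built in §4 and §5. We conclude with some consequences for cut generators. An Appendix collects the standard facts used.

## 2 Depth and inscribed balls

In this section $P\subset\mathbb R^n$ is any nonempty polytope, $\bar x\notin P$, and $x^*$ is the projection of $\bar x$ onto $P$. Norms are Euclidean unless marked otherwise.

**Definition 2.1** *The depth of $d\neq 0$ is $(d^\top\bar x-\sigma_P(d))/\|d\|$. We denote by $\delta_k=\delta_k(P,\bar x)$ the supremum of the depths of all $d\ne 0$ with $\dim \mathrm F_P(d)\ge k$.* □

Thus $\delta_0\ge\delta_1\ge\cdots$, and $\delta_0=\|\bar x-x^*\|$ by [5, Prop. 7.2]. The number $\rho(n,m,U)$ is the infimum of $\delta_{n-m}/\delta_0$ over the pairs $(P,\bar x)$ described in the introduction.

Some assumption on $P$ is needed to bound this ratio. For the triangle with vertices $(0,0)$ and $(1,\pm\varepsilon)$, and for $\bar x=(-1,0)$, we have $\delta_0=1$ and $\delta_1<\varepsilon$. The next result shows that a face of dimension $k$ only requires $P$ to be thick in $k+1$ directions.

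**Theorem 2.2** *Let $P$ have diameter $D$ and contain a $(k+1)$-dimensional ball of radius $r>0$, where $k\ge1$. Then some cut through $x^*$ exposes a face of dimension at least $k$ and has depth at least*

$$\frac{r}{\sqrt{r^2+D^2}}\;\delta_0 .$$

*Proof.* Write the ball as $\{z+y: y\in V,\ \|y\|\le r\}$, where $V$ is a subspace of dimension $k+1$. Choose a $k$-dimensional subspace $W\subset V$ orthogonal to $q:=z-x^*$. The unit vector $d^*:=(\bar x-x^*)/\delta_0$ lies in the normal cone $\mathrm N_P(x^*)$. Hence the polyhedron

$$\Pi:=\{w\in W:\ (d^*+w)^\top(v-x^*)\le0\ \text{ for all vertices } v \text{ of } P\}$$

contains $0$.

Let $0\ne w\in\Pi$. The point $x:=z+rw/\|w\|$ is in $P$, and $w^\top q=0$, so

$$r\|w\|=w^\top(x-x^*)\le-(d^*)^\top(x-x^*)\le D. \tag{1}$$

In particular $\Pi$ is bounded. Let $w$ be a vertex of $\Pi$ maximizing $(d^*)^\top w$, and set $d:=d^*+w$. Then $d^\top d^*\ge1$ and $x^*\in \mathrm F_P(d)$.

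Since $\dim W=k$, there are $k$ linearly independent constraints active at $w$. They come from vertices $v_1,\dots,v_k\in \mathrm F_P(d)$ for which the vectors $v_i-x^*$ are linearly independent. Therefore $\dim \mathrm F_P(d)\ge k$.

The depth of $d$ is $\delta_0\,d^\top d^*/\|d\|$. The component of $d$ along $d^*$ is at least $1$. By (1), its component orthogonal to $d^*$ has norm at most $\|w\|\le D/r$. The bound follows. □

**Remark 2.3** Given $x^*$ and the ball, this cut is an optimal vertex of a linear program in $k$ variables. It satisfies $q^\top d=q^\top d^*$, a linear normalization of the kind used in [5, §4]. The additional restriction $d-d^*\in V$ keeps the cut from tilting in the directions where $P$ is thin. □

## 3 Polytopes containing integer points

A lattice simplex can be very thin. Its volume is bounded from below, however, so it cannot be very thin in many directions at once.

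**Lemma 3.1** *Let $A$ be an $n\times p$ integer matrix of rank $p$ with entries in $[-U,U]$, and let $s_1\ge\dots\ge s_p$ be its singular values. For $1\le k<p$,*

$$s_{k+1}\ge\tfrac35\,(U\sqrt n)^{-k/(p-k)} .$$

*Proof.* We have $(s_1\cdots s_p)^2=\det A^\top A\ge1$ and $\sum_i s_i^2\le npU^2$. The inequality between arithmetic and geometric means gives

$$s_{k+1}^{\,p-k}\ \ge\ s_{k+1}\cdots s_p\ \ge\ \frac1{s_1\cdots s_k}\ \ge\ \Big(\frac{npU^2}{k}\Big)^{-k/2}.$$

Take the $(p-k)$th root, and use

$$\Big(\frac pk\Big)^{k/(p-k)}=\Big(1+\frac{p-k}{k}\Big)^{k/(p-k)}\le\exp(1)<\frac{25}9 .\qquad\square$$

**Theorem 3.2** *Let the polytope $P\subset[0,U]^n$ contain $p+1$ affinely independent integer points. For every $\bar x\notin P$ and $1\le k<p$,*

$$\delta_k\ \ge\ \frac{(U\sqrt n)^{-p/(p-k)}}{4p}\;\delta_0 .$$

*In particular, $\rho(n,m,U)\ge(U\sqrt n)^{-n/m}/(4n)$.*

*Proof.* Call the points $v_0,\dots,v_p$, and let $A$ have the columns $v_i-v_0$, $i=1,\dots,p$. The simplex $\{y\in\mathbb R^p_+:\sum_i y_i\le1\}$ contains the ball of radius $1/(2p)$ centered at $(1,\dots,1)/(2p)$. The map $y\mapsto v_0+Ay$ sends this ball to an ellipsoid in $P$ with semi-axes $s_i/(2p)$.

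Thus $P$ contains a $(k+1)$-dimensional ball of radius $r=s_{k+1}/(2p)$. Since $2r\le D\le U\sqrt n$, Theorem 2.2 yields

$$\frac{\delta_k}{\delta_0}\ \ge\ \frac{2r}{\sqrt5\,D}\ \ge\ \frac{s_{k+1}}{\sqrt5\,p\,U\sqrt n}. \tag{2}$$

Apply Lemma 3.1, noting that $3/(5\sqrt5)>1/4$. □

## 4 The case of fixed dimension

Fix $1\le m<n$ and set $k:=n-m$. The above proof suggests what an extremal simplex should look like: it has $k$ axes of length about $U$ and $m$ axes of length about $U^{-k/m}$. We also need all its $k$-dimensional faces to be nearly parallel to the long axes.

Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^m$. For $t\ge1$ and $\Theta\in[0,1]^{m\times k}$, the linear map

$$g(x',x''):=\big(t^{-m}x',\ t^{k}(x''-\Theta x')\big)$$

has determinant $1$. The following is a standard argument from Diophantine approximation.

**Lemma 4.1** *There is a constant $\beta$, depending only on $n$, with the following property. For every $t\ge1$ one can choose $\Theta$ so that every point of $\mathbb R^n$ is within distance $\beta$ of the lattice $g(\mathbb Z^n)$.*

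*Proof.* Draw $\Theta$ uniformly. For an integer vector $x'\ne0$, the vector $\Theta x'$ is uniform modulo $\mathbb Z^m$. It is therefore within $\ell_\infty$-distance $t^{-k}/3$ of $\mathbb Z^m$ with probability $(2t^{-k}/3)^m$.

The number of such $x'$ with $\|x'\|_\infty\le t^m/3$ is zero if $t^m<3$, and otherwise at most $(2t^m/3+1)^k\le t^{mk}$. The probabilities add up to at most $(2/3)^m<1$.

Nonzero integer vectors with $x'=0$ satisfy $\|g(x)\|_\infty\ge1$. So, for some $\Theta$, every nonzero vector of $g(\mathbb Z^n)$ has $\ell_\infty$-norm greater than $1/3$. By Minkowski's second theorem, this lattice contains $n$ linearly independent vectors of $\ell_\infty$-norm at most $3^{n-1}$. Rounding coordinates with respect to these vectors proves the lemma with $\beta=n^{3/2}3^{n-1}$. □

**Theorem 4.2** *For every $n\ge2$ there is a constant $C_n$ such that $\rho(n,m,U)\le C_nU^{-n/m}$ for all $1\le m<n$ and $U\ge1$.*

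*Proof.* All constants below are independent of $t$ and $U$. Set $y:=(-1,0,\dots,0)$ and $a_i:=(i,i^2,\dots,i^n)$ for $i=0,\dots,n$. By the Vandermonde formula, the $a_i$ are affinely independent, and so are any $k+1$ of their projections $a_i'\in\mathbb R^k$.

By continuity and compactness, there are $\eta\in(0,1/2]$ and $C>0$ such that any points $b_i$ with $\|b_i-a_i\|\le\eta$ have two properties:

– they are affinely independent;

– the affine hull of any $k+1$ of them contains a point $y+(0,s)$ with $\|s\|\le C$.

Set $M:=\beta/\eta$. Given $t\ge1$, Lemma 4.1 provides $\Theta$ and integer points $v_i$ such that $b_i:=g(v_i)/M$ is within $\eta$ of $a_i$. Define

$$P:=\operatorname{conv}\{v_0,\dots,v_n\},\qquad \bar x:=Mg^{-1}(y).$$

The first coordinate of $\bar x$ is $-Mt^m$, and that of each $v_i$ is at least $-Mt^m/2$. Hence $\delta_0\ge Mt^m/2$.

A hyperplane exposing a face of dimension at least $k$ contains $k+1$ of the $v_i$. It therefore contains a point

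$$Mg^{-1}\big(y+(0,s)\big)=\bar x+(0,Mt^{-k}s),\qquad\|s\|\le C.$$

This gives $\delta_k\le CMt^{-k}$, so $\delta_k/\delta_0\le2Ct^{-n}$.

Finally, $g^{-1}(b)=(t^mb',\ t^{-k}b''+t^m\Theta b')$. The $v_i$ and $\bar x$ thus have $\ell_\infty$-norm at most $C't^m$ for some constant $C'\ge1$. If $U\ge3C'$, take $t^m=U/(3C')$ and translate everything by $\lfloor U/2\rfloor(1,\dots,1)$. The example then lies in $[0,U]^n$, and its ratio is $O(U^{-n/m})$. For smaller $U$, the bound $\rho\le1$ suffices. □

Together with Theorem 3.2, this proves (b).

## 5 The case of high dimension

The constant in Theorem 4.2 grows with $n$, so that result says nothing about 0-1 programs. We now give an explicit construction that also captures the factor $\sqrt n$.

It uses $m$ chains of about $n/m$ vertices each. If a cut is nearly tight on these vertices, its values grow by a factor close to $U\sqrt n$ at each step along the chains. Preventing this growth takes one slack vertex per chain. Separating $\bar x$ takes one more, and a face of dimension $n-m$ allows only $m$ in all.

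### 5.1 Two families of 0-1 vectors

The parity vectors below and their triangular relations follow ideas used by Lindström [10] for coin weighing, and in [1, 8] for threshold gates.

Let $n\ge4$, $N:=\lfloor n/2\rfloor-1$ and $h:=\lfloor\log_2N\rfloor+1$. Through binary expansions, the integers $1,\dots,N$ define a family $\mathcal D$ of nonempty subsets of $\{1,\dots,h\}$. This family is closed under taking nonempty subsets. For $I\in\mathcal D$, define $o_I,u_I\in\{0,1\}^{\mathcal D}$ by

$$o_I(X):=|I\cap X|\bmod2,\qquad u_I(X):=\min\{1,|I\cap X|\}.$$

Set $\Delta:=h^{2/3}$, and call $I$ *central* if $\big||I|-h/2\big|\le\Delta$. Let $L$ be the number of central sets in $\mathcal D$, and put

$$G:=2^{h/2-\Delta-1}(h+1)^{-2\Delta}.$$

**Lemma 5.1**

*(i) The vectors $o_I$, $I\in\mathcal D$, form a basis of $\mathbb R^{\mathcal D}$, and*

$$u_I=2^{1-|I|}\sum_{\emptyset\ne J\subset I}o_J . \tag{3}$$

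*(ii) If $I$ is central, the coefficients in (3) add up to at most $1/G$ over the central sets $J$, and to at most $2$ over the others.*

*(iii) As $n\to\infty$, we have $2L=(1-o(1))n$ and $G=n^{1/2-o(1)}$.*

*Proof.* (i) The binomial formula gives $o_I(X)=\sum_{\emptyset\ne J\subset I\cap X}(-2)^{|J|-1}$. The matrix $(o_I(X))$ thus equals $Z^\top\Lambda Z$, where $\Lambda$ is diagonal and invertible, and $Z$ is the inclusion matrix of $\mathcal D$. Ordering the sets by size makes $Z$ triangular with unit diagonal. So the $o_I$ form a basis.

For (3), note that if $I$ meets $X$, exactly half of the subsets of $I$ meet $X$ in an odd number of elements. Otherwise none does.

(ii) A central subset of $I$ is obtained by deleting at most $2\Delta$ elements, so there are at most $(h+1)^{2\Delta}$ of them. Each has coefficient at most $2^{1-h/2+\Delta}$. The second bound holds because (3) has fewer than $2^{|I|}$ terms.

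(iii) By Chebyshev's inequality, the number of noncentral subsets of $\{1,\dots,h\}$ is at most $2^hh/(4\Delta^2)\le N/(2h^{1/3})$. Also $\log_2G=h/2-O(h^{2/3}\log h)$. □

List the central sets as $I_1,\dots,I_L$ by nondecreasing size, and abbreviate $o_i:=o_{I_i}$ and $u_i:=u_{I_i}$. Every central subset of $I_i$ then has index at most $i$.

### 5.2 The simplex

Assume $1\le m\le L$ and $G\ge2$. Both conditions hold when $n/m$ is large enough. Write

$$\mathbb R^n=\mathbb R^{\mathcal D}\times\mathbb R^{\mathcal D}\times\mathbb R^{n-2N}.$$

A superscript $1$ or $2$ places a vector in the first or second factor. The unit vectors of the last factor are $e_1,e_2$ and, if $n$ is odd, $e_3$.

Let $P$ be the convex hull of the following points of $\{0,\dots,U\}^n$:

– the *apex* $e_1$;

– the $m$ *gates* $e_1+o_i^1$, for $1\le i\le m$;

– the *links* $Uo_i^1+u_i^2$, for $1\le i\le L$, and $Uo_i^2+u_{i+m}^1$, for $1\le i\le L-m$;

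– the points $o_I^1$ and $o_I^2$, for noncentral $I\in\mathcal D$;

– the points $0$, $e_1+e_2$ and, if $n$ is odd, $e_3$.

The second, third and fourth items contribute $m+(2L-m)+2(N-L)=2N$ points, so there are $n+1$ in all. The $n-m$ points other than the apex and the gates will be called *ordinary*.

**Lemma 5.2** *The polytope $P$ is an $n$-dimensional simplex.*

*Proof.* Since $0$ is among the $n+1$ points, it suffices to show that their linear span $E$ is $\mathbb R^n$. Clearly $E$ contains the last factor and all $o_I^1,o_I^2$ with $I$ noncentral.

Suppose that $o_j^1,o_j^2\in E$ for all $j<i$. If $i\le m$, a gate gives $o_i^1\in E$. If $i>m$, the link $Uo^2_{i-m}+u_i^1$ gives $u_i^1\in E$, and (3) gives $o_i^1\in E$. Next, the link $Uo_i^1+u_i^2$ gives $u_i^2\in E$, and (3) gives $o_i^2\in E$. Conclude by induction and Lemma 5.1(i). □

Set $\theta:=1/(12n)$. Define $\bar x:=\sum_v\bar\lambda_vv$ by the barycentric coordinates

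$$\bar\lambda_v:=\begin{cases}-\theta&\text{for the apex},\\ \theta/(2m)&\text{for each gate},\\ \omega:=(1+\theta/2)/(n-m)&\text{for each ordinary vertex}.\end{cases}$$

They add up to $1$, and $12\theta\le\omega<1$.

**Theorem 5.3** *Assume $1\le m\le L$ and $G\ge2$. Then $\bar x\in(0,U)^n\setminus P$, and*

$$\delta_{n-m-1}\ge\frac1{34n},\qquad \delta_{n-m}\le6\sqrt n\,(UG)^{1-2\lfloor L/m\rfloor}\,\delta_{n-m-1}.$$

*Proof.* We have $e_1^\top\bar x=\omega-\theta/2\in(0,1)$. Every other coordinate vanishes at the apex and at the origin, and is positive at some vertex by Lemma 5.2. Its value at $\bar x$ is therefore positive and at most $U(1+\theta-\omega)<U$.

The inequality

$$(e_2-e_1)^\top x\le0 \tag{4}$$

is valid for $P$ and tight at the $n-m$ ordinary vertices. Since $e_2^\top\bar x=\omega$, the point $\bar x$ violates it by $\theta/2$. Hence

$$\delta_{n-m-1}\ge\frac{\theta}{2\sqrt2}\ge\frac1{34n}. \tag{5}$$

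Now let $d$ be a unit vector with positive depth and $\dim \mathrm F_P(d)\ge n-m$. Its slack $f(x):=\sigma_P(d)-d^\top x$ is nonnegative on $P$, and is nonzero at no more than $m$ vertices. With $\mu:=f(e_1)$, the depth of $d$ is

$$-f(\bar x)=\theta\mu-\sum_{v\ne e_1}\bar\lambda_vf(v)\ \le\ \theta\mu. \tag{6}$$

Since the depth is positive, $\mu>0$, and $0\le f(v)\le\theta\mu/\omega\le\mu/12$ at every ordinary vertex. The origin is ordinary, so

$$|d^\top v|=|f(0)-f(v)|\le\mu/12\quad\text{for every ordinary vertex } v. \tag{7}$$

For $s=1,2$ and $1\le i\le L$, set $\alpha_i^s:=\max_{j\le i}|d^\top o_j^s|$. The apex has nonzero slack, so one of the $m$ gates has zero slack. For that gate, $d^\top o_i^1=f(e_1)-f(e_1+o_i^1)=\mu$. Thus

$$\alpha_m^1\ge\mu. \tag{8}$$

Apply $d$ to (3), using (7) for the noncentral terms. Lemma 5.1(ii) gives

$$|d^\top u_i^s|\le\frac{\alpha_i^s}{G}+\frac\mu6 .$$

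Next apply (7) to the links. As $\alpha_i^s$ is nondecreasing in $i$ and $U\ge1$, we obtain

$$\alpha_i^1\le\frac\mu4+\frac{\alpha_i^2}{UG}\quad(i\le L),\qquad \alpha_i^2\le\frac\mu4+\frac{\alpha_{i+m}^1}{UG}\quad(i\le L-m). \tag{9}$$

Let $T:=\lfloor L/m\rfloor$, and use (9) along the sequence of $2T$ numbers

$$\alpha_m^1,\ \alpha_m^2,\ \alpha_{2m}^1,\ \alpha_{2m}^2,\ \dots,\ \alpha_{Tm}^1,\ \alpha_{Tm}^2 .$$

The last one is at most $\sqrt n$, because $\|d\|=1$ and the $o_j$ are 0-1 vectors. Since $UG\ge2$, the contributions of the terms $\mu/4$ add up to at most $\mu/2$. With (8), this yields

$$\mu\le\frac\mu2+\sqrt n\,(UG)^{1-2T}.$$

By (6), the depth of $d$ is at most $2\theta\sqrt n\,(UG)^{1-2T}$. Compare with (5), using $4\sqrt2<6$. □

Observe that the loss in Theorem 5.3 occurs in a single step, from dimension $n-m-1$ to dimension $n-m$.

**Corollary 5.4** *As $n/m\to\infty$, uniformly in $U\ge1$,*

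$$\rho(n,m,U)=(U\sqrt n)^{-(1+o(1))\,n/m}.$$

*Proof.* By Lemma 5.1(iii), $2\lfloor L/m\rfloor-1=(1-o(1))n/m$ and $UG=(U\sqrt n)^{1-o(1)}$. Factors polynomial in $n$ are $(U\sqrt n)^{o(n/m)}$. Now combine Theorems 3.2 and 5.3 with $\delta_{n-m-1}\le\delta_0$. □

**Corollary 5.5** *As $n/m\to\infty$, the minimum of the $m$th smallest singular value over all invertible $n\times n$ 0-1 matrices is $n^{-(1/2+o(1))n/m}$.*

*Proof.* The lower bound is Lemma 3.1. For the upper bound, take $U=1$ and let the columns of $A$ be the nonzero vertices of $P$. By (2), $s_{n-m+1}\le\sqrt5\,n^{3/2}\,\delta_{n-m}/\delta_0$. Bound the ratio as in the previous proof. □

For comparison, a block-diagonal matrix made of $m$ Alon–Vũ matrices gives $(n/m)^{-(1/2+o(1))n/m}$. This misses the optimal exponent when $m$ is a positive power of $n$. The gain here comes from letting all the chains share the same coordinates.

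### 5.3 Lift-and-project cuts

For $U=1$, the above pair $(P,\bar x)$ arises from an elementary disjunction.

**Proposition 5.6** *Take $U=1$ in Theorem 5.3, and let $R:=\operatorname{conv}(P\cup\{\bar x\})$.*

*(i) The polytope $R\subset[0,1]^n$ is described by $2n$ inequalities of polynomial encoding length.*

*(ii) The point $\bar x$ is the unique maximizer of $(e_2-e_1)^\top x$ over $R$.*

*(iii) For every coordinate $j$, the value $\bar x_j$ is fractional and*

$$P=\operatorname{conv}\big(R\cap\{x:x_j\in\{0,1\}\}\big)=\operatorname{conv}\big(R\cap\{0,1\}^n\big).$$

*Proof.* (i) Let $\lambda_v(x)$ be the barycentric coordinates of $x$ with respect to $P$. These affine functions have polynomial encoding length by Cramer's rule. A point $x$ is in $R$ if and only if $\lambda(x)\ge s\bar\lambda$ for some $s\ge0$. Eliminating $s$ leaves

$$\lambda_v(x)\ge0,\qquad \theta\lambda_v(x)+\bar\lambda_v\lambda_{e_1}(x)\ge0\qquad\text{for each vertex } v\ne e_1 .$$

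(ii) Inequality (4) holds on $P$ and fails at $\bar x$.

(iii) Since $\bar x\in(0,1)^n$, every point of $R\setminus P$ lies in $(0,1)^n$. Both convex hulls are therefore contained in $P$. Both also contain all the vertices of $P$. □

## 6 Conclusion

For full-dimensional sets of integer points in $[0,U]^n$, requiring a face of codimension at most $m$ costs a factor of about $(U\sqrt n)^{n/m}$ in depth, in the worst case. All $\ell_p$-norms are within a factor $\sqrt n$ of the Euclidean norm, so (b) and (c) hold for them as well.

The generator proposed in [5, §7] adds several facets through $x^*$, and then the deepest cut itself. Our examples show that this last step matters for depth. In a simplex, a nonzero nonnegative combination of $m<n$ facet inequalities exposes a face of dimension at least $n-m$. The polyhedron defined by any $m$ facets is therefore within distance $\delta_{n-m}$ of $\bar x$. By Theorem 5.3, $o(n)$ facets cannot guarantee even an inverse polynomial fraction of the maximal depth.

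The examples also show a weakness of depth as a criterion. In Proposition 5.6, the only facet violated by $\bar x$ is $\lambda_{e_1}(x)\ge0$. For $m=1$ its depth is $n^{-n/2+o(n)}$, yet adding it to $R$ gives the integer hull. A generator that filters cuts by depth would discard it.

Two cases are not settled here. When $m$ is proportional to $n$ and $U=1$, the loss is at most polynomial, but we have not determined its degree. For mixed-integer sets, Theorem 2.2 still applies, but the radius $r$ must be bounded from other data.

## Appendix: standard facts

**Support functions and faces.** For a polytope $P$, the support function is $\sigma_P(d):=\max_{x\in P}d^\top x$. The face $\mathrm F_P(d)$ exposed by $d$ is the set of maximizers.

**Normal cones.** The normal cone $\mathrm N_P(x)$ at $x\in P$ is the set of $d$ with $x\in \mathrm F_P(d)$. If $x^*$ is the projection of $\bar x$ onto $P$, then $\bar x-x^*\in \mathrm N_P(x^*)$.

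**Minkowski's second theorem** [3, Ch. VIII]. Consider a lattice of determinant $1$ in $\mathbb R^n$. Let $\nu_i$ be the least number such that the lattice has $i$ linearly independent vectors of $\ell_\infty$-norm at most $\nu_i$. Then $\nu_1\cdots\nu_n\le1$.
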